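# Dimensions of the α-Families Containing a Smooth Family of Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $r_\alpha$ be the dimension of the linear space spanned by the α-representations of a continuously differentiable family of positive densities. On a finite sample space, $r_\alpha-1$ is the least dimension of an α-family containing the given family. Suppose that the score takes $N$ different values at some parameter point. It is proved that
$$r_{\alpha_1}\cdots r_{\alpha_k}\ge N^{k-1}$$
whenever the numbers $2/(1-\alpha_i)$ are linearly independent over the rationals. The bound is attained to within the factor $2^k$. For an arbitrary finite set of values of α, these inequalities determine exactly which powers of $N$ can bound the $r_\alpha$ simultaneously, up to factors $N^{o(1)}$. In particular, the extent to which the duality between α and −α carries over to complete flatness depends on the arithmetic of α. For irrational α one always has $(r_\alpha-1)(r_{-\alpha}-1)\ge N-1$, while for rational α both dimensions can be $N^{o(1)}$.

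*AMS 2020 subject classifications.* Primary 53B12; Secondary 62B11, 12H05.

*Key words and phrases.* α-family, complete α-flatness, duality, Ax's theorem, Loomis–Whitney inequality.

## 1. Introduction

Nagaoka and Amari [13] distinguished two kinds of flatness. A manifold of measures is α-flat when its α-curvature vanishes, and completely α-flat when its α-representations fill an open part of an affine space of functions. The second kind gives the α-families, in which the α-divergence has an explicit form and the projection theorems hold. The first kind is preserved when α is replaced by −α [13, Theorem 3], but the second need not be, as is noted after Theorem 14 there. On the other hand, the set of all distributions on $N$ atoms is an α-family for every α [13, Example 3].

Any model on $N$ atoms can therefore be placed inside an α-family for every α, at the price of $N-1$ dimensions. For one prescribed α, a single dimension may suffice. The present paper asks how much of this price can be saved for several values of α at once, and in particular for a dual pair.

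The closest earlier result is that of Nagaoka [12]. He proved that a model on a finite set which is itself an α-family for two values of α is statistically equivalent to a full simplex. Ohara and Ishi [14] classified the same models through subalgebras for the Hadamard product. These results treat the case in which no dimension at all has to be added to the model. In matrix theory, the ranks of real entrywise powers have been studied for matrices of rank two by Jain [9], and in generic situations by Damm and Dietrich [5]. Park [15] gives a qualitative obstruction to finite rank for irrational powers of kernels. What is needed here is a quantitative bound for all smooth models and for prescribed exponents.

We show that the answer is governed by the rational linear relations among the numbers $\beta=2/(1-\alpha)$, which occur in [13, Section 5] as the exponents of the spaces $L^\beta$. Let $N$ be the largest number of values taken by the score, and regard $N/r_\alpha$ as the factor saved in the α-representation. For every continuously differentiable family,
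$$\prod_{i=1}^k\frac{N}{r_{\alpha_i}}\le N$$
provided that $N$ is finite and $\beta_1,\dots,\beta_k$ are linearly independent over $\mathbb Q$ (Theorem 2). Conversely, every system of savings, measured in powers of $N$, that is compatible with these inequalities is achieved by analytic curves (Theorem 4). Thus, if the $\beta_i$ span a space of dimension $q\ge1$ over $\mathbb Q$, the best common bound for the $r_{\alpha_i}$ has the exponent $1-1/q$. For two values of α we obtain a finer inequality, in which geodesics give equality (Theorem 3). The consequences for duality are collected in Theorem 5.

The proof rests on Ax's theorem [2], in the form familiar from the study of irrational powers by Zilber [17] and by Bays, Kirby and Wilkie [3]. Lemma 2 adapts Ax's argument with differential forms. It is close in spirit to the theorem of Draisma, Rau and Yuen [6], which explains the dimension defect of an amoeba by subtori. The main new step is Lemma 3, which shows that the algebraic relations belonging to different representations are independent of one another. Dimensions are then estimated by counting the values of a valuation, as in Kaveh and Khovanskii [10]. We refer to [1] for information geometry.

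## 2. α-Ranks of Smooth Families

### 2.1. α-rank and number of atoms

Let $P=\{p(x,\theta)\}$ be a family of positive probability densities on a sample space $X$, where θ ranges over a connected open subset of $\mathbb R^n$. Densities are treated as functions defined at every $x$. It is assumed throughout that $\ell(x,\theta)=\log p(x,\theta)$ is continuously differentiable in θ for each $x$.

For $\alpha\ne1$, put $\beta=2/(1-\alpha)$ and
$$L_\alpha=\operatorname{span}\{p(\cdot,\theta)^{1/\beta}\}.$$
Let $L_1$ be spanned by the constant function and the differences $\ell(\cdot,\theta)-\ell(\cdot,\theta')$. We call
$$r_\alpha=\dim L_\alpha \tag{2.1}$$
the *α-rank* of $P$.

By the general form of an α-family [13, (4.13)], any α-family containing $P$ has dimension at least $r_\alpha-1$. When $X$ is finite, this value is attained. For $\alpha\neq1$ one takes all positive distributions $p$ with $p^{1/\beta}\in L_\alpha$, and for $\alpha=1$ all those with $\log p-\ell(\cdot,\theta_0)\in L_1$.

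The *number of atoms* of $P$ is defined by
$$N=\sup_\theta\ \#\{(\partial_1\ell(x,\theta),\dots,\partial_n\ell(x,\theta)) : x\in X\}. \tag{2.2}$$
It may be infinite. The trivial case $N=1$ is excluded.

When $X$ is finite and $P$ is real analytic, $N$ is the number of values of the minimal sufficient statistic. Indeed, each difference $\ell(x,\cdot)-\ell(x',\cdot)$ is then either constant or has a nonzero differential on a dense open set.

Distinct numbers $\alpha_1,\dots,\alpha_k$ are said to be *independent* when none of them equals 1 and the numbers $\beta_i=2/(1-\alpha_i)$ are linearly independent over $\mathbb Q$.

### 2.2. Reduction to an analytic curve

Let $W$ be the real vector space of germs at $\tau=0$ of real analytic functions $a(\tau)$ with $a(0)=0$.

**Lemma 1.** Let $\alpha_1,\dots,\alpha_k\neq1$, and let $2\le N'\le N$ be an integer. There exist points $x_j\in X$, constants $c_j>0$ and pairwise distinct germs $a_j\in W$, $j=1,\dots,N'$, with the following property. For every $i$ and all small τ, the function
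$$x_j\mapsto \big(c_je^{a_j(\tau)}\big)^{1/\beta_i}$$
is the restriction of a member of $L_{\alpha_i}$. Consequently,
$$\dim\operatorname{span}\{e^{a_j/\beta_i}: j=1,\dots,N'\}\le r_{\alpha_i}. \tag{2.3}$$

*Proof.* Choose $\theta_0$ and points $x_1,\dots,x_{N'}$ at which the scores are distinct. Choose a direction $v$ in which the directional derivatives are still distinct, and put $y_j(\tau)=\ell(x_j,\theta_0+\tau v)$. On a short interval, every difference $y_j(\tau)-y_l(\tau)$, $j\ne l$, is strictly monotone.

Let $Z$ be the set of $y\in\mathbb R^{N'}$ such that, for every $i$, the vector $(e^{y_j/\beta_i})_j$ belongs to the restriction of $L_{\alpha_i}$. This set contains the curve $y(\tau)$. It is the zero set of finitely many real analytic functions, and is therefore a countable union of connected analytic submanifolds [4, Section 2]. One of these, say $Z_0$, contains $y(\tau)$ for two different values of τ.

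Each function $y_j-y_l$ is thus nonconstant on $Z_0$, so its differential is nonzero on a dense open subset of $Z_0$. Hence there is an analytic arc $z(\tau)$ in $Z_0$ for which the numbers $z_j'(0)$ are distinct. Put $c_j=e^{z_j(0)}$ and $a_j=z_j-z_j(0)$. The inequality (2.3) follows from the equality of row rank and column rank. ∎

## 3. Algebraic Relations among α-Representations

### 3.1. Logarithmic differentials

Let $V$ be a finite-dimensional $\mathbb Q$-subspace of $W$. We write $\dim V$ for its dimension over $\mathbb Q$, and $\lambda(V)$ for the dimension of its real span. Let $\operatorname{td}(V)$ be the transcendence degree over $\mathbb C$ of the field $\mathbb C(e^V)$ of meromorphic germs generated by the $e^v$, $v\in V$. The defect
$$c(V)=\dim V-\operatorname{td}(V)$$
counts the algebraic relations among the exponentials of a basis.

For fields $F\subset K$ of characteristic zero, $\Omega_{K/F}$ denotes the space of Kähler differentials. Its dual is the space of $F$-derivations of $K$. Elements of $K$ are algebraically independent over $F$ exactly when their differentials are linearly independent over $K$. Linear independence of differentials is preserved when $K$ is enlarged.

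We use the following two published results.

(A) (Ax [2, Theorem 3].) If $v_1,\dots,v_\rho\in W$, $\rho\geq1$, are linearly independent over $\mathbb Q$, then the field $\mathbb C(v_1,\dots,v_\rho,e^{v_1},\dots,e^{v_\rho})$ has transcendence degree at least $\rho+1$ over $\mathbb C$.

(B) (Ax [2]; Rosenlicht [16, Proposition 4].) Let $b_1,\dots,b_m\in F$ be linearly independent over $\mathbb Q$, and let $u_1,\dots,u_m\in K$ be nonzero. If $\sum b_j\,du_j/u_j=0$ in $\Omega_{K/F}$, then every $u_j$ is algebraic over $F$.

The members of $V$ generate a field of transcendence degree at most $\lambda(V)$. Hence (A) implies
$$\operatorname{td}(V)\ge\dim V-\lambda(V). \tag{3.1}$$

Now let $V_1,\dots,V_k$ be finite-dimensional $\mathbb Q$-subspaces of $W$, and let $V$ be their external direct sum. Take independent variables $\tau_1,\dots,\tau_k$. Let $K_i$ be the field $\mathbb C(e^{V_i})$ written in the variable $\tau_i$, and let $K$ be generated by all the $K_i$. Fields of functions of separate variables are linearly disjoint over $\mathbb C$. Therefore
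$$\Omega_{K/\mathbb C}=\bigoplus_i K\otimes_{K_i}\Omega_{K_i/\mathbb C},\qquad \dim_K\Omega_{K/\mathbb C}=\sum_i\operatorname{td}(V_i). \tag{3.2}$$
A $K$-linear mapping $\omega:V\otimes_{\mathbb Q}K\to\Omega_{K/\mathbb C}$ is defined by
$$\omega(v_1,\dots,v_k)=\sum_i\frac{du_i}{u_i},\qquad u_i=e^{v_i(\tau_i)}.$$

**Lemma 2.** Let $H$ be a complex subspace of $V\otimes_{\mathbb Q}\mathbb C$. Suppose that
$$\dim_{\mathbb C}\big(H\cap(V'\otimes\mathbb C)\big)\le\sum_i\operatorname{td}(V_i') \tag{3.3}$$
for every $V'=\bigoplus V_i'$, where the $V_i'\subset V_i$ are $\mathbb Q$-subspaces. Then ω is injective on $H\otimes_{\mathbb C}K$.

*Proof.* We use induction on $\dim V$, the case $V=0$ being trivial. Let $h_1,\dots,h_m$ be a basis of $H$, and assume that the forms $\eta_j=\omega(h_j)$ are linearly dependent over $K$. By (3.2) and (3.3), $m\le\dim_K\Omega_{K/\mathbb C}$, so these forms span a proper subspace. Hence there is a nonzero $\mathbb C$-derivation $D$ of $K$ with $\eta_j(D)=0$ for all $j$. Let $F\supset\mathbb C$ be the field of constants of $D$.

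The Lie derivative along $D$ is given by $\mathcal L_D(a\,db)=(Da)\,db+a\,d(Db)$, and it satisfies $\mathcal L_D(du/u)=d(Du/u)$. Each $\eta_j$ is a combination of forms $du/u$ with complex coefficients. Therefore
$$\mathcal L_D\eta_j=d(\eta_j(D))=0.$$

Choose a nontrivial relation $\sum b_j\eta_j=0$ with as few terms as possible and with one coefficient equal to 1. Applying $\mathcal L_D$ gives the shorter relation $\sum(Db_j)\eta_j=0$. Hence all the $b_j$ belong to $F$. We have thus obtained a nonzero element
$$\xi=\sum b_jh_j\in V\otimes_{\mathbb Q}F,\qquad\omega(\xi)=0.$$

Write the $i$-th component of ξ as $\sum_l v_{il}\otimes b_{il}$ with as few terms as possible. For each $i$, both the $v_{il}\in V_i$ and the $b_{il}\in F$ are then linearly independent over $\mathbb Q$. Let $V_i'$ be spanned by the $v_{il}$. The element ξ belongs to $(H\cap(V'\otimes\mathbb C))\otimes_{\mathbb C}K$. If $V'\ne V$, this contradicts the induction hypothesis. Hence, for each $i$, the $v_{il}$ form a basis of $V_i$.

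Put $u_{il}=e^{v_{il}(\tau_i)}$. By (3.2), the equation $\omega(\xi)=0$ splits into
$$\sum_l b_{il}\frac{du_{il}}{u_{il}}=0,\qquad i=1,\dots,k.$$
These equations also hold in $\Omega_{K/F}$. By (B), all the $u_{il}$ are algebraic over $F$, and hence so is $K$. This forces $D=0$, a contradiction. ∎

### 3.2. Independence of the relations

**Lemma 3.** Let $\beta_1,\dots,\beta_k$ be real numbers linearly independent over $\mathbb Q$. For any finite-dimensional $\mathbb Q$-subspaces $\Lambda_1,\dots,\Lambda_k$ of $W$,
$$\sum_i c(\beta_i^{-1}\Lambda_i)\le\dim(\Lambda_1+\dots+\Lambda_k). \tag{3.4}$$

*Proof.* We use the construction of Section 3.1 with one variable and the single space $V=\sum_i\beta_i^{-1}\Lambda_i\subset W$. Thus $K=\mathbb C(e^V)$. Let $E\subset V\otimes_{\mathbb Q}K$ be the kernel of ω, and put
$$E_i=E\cap(\beta_i^{-1}\Lambda_i\otimes_{\mathbb Q} K).$$
Then $\dim_KE_i=c(\beta_i^{-1}\Lambda_i)$.

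Let $U$ be the real span of $V$, which contains every $\Lambda_i$. Choose a real linear isomorphism $\kappa:U\to\mathbb R^{\lambda(V)}$. For each field automorphism σ of $\mathbb C$, define a $K$-linear mapping
$$\kappa_\sigma:U\otimes_{\mathbb Q}K\to K^{\lambda(V)},\qquad v\otimes b\mapsto b\,\sigma(\kappa v),$$
where σ acts on each coordinate.

Let $H_\sigma$ be the kernel of $\kappa_\sigma$ on $V\otimes\mathbb C$. An automorphism preserves the rank of a matrix. Hence, for every $\mathbb Q$-subspace $V'\subset V$, (3.1) gives
$$\dim_{\mathbb C}\big(H_\sigma\cap(V'\otimes\mathbb C)\big)=\dim V'-\lambda(V')\le\operatorname{td}(V').$$
By Lemma 2, $E$ meets $H_\sigma\otimes_{\mathbb C}K$ only in zero. In other words, *$\kappa_\sigma$ is injective on $E$ for every σ*.

Let $m_i$ be the $K$-linear operator $v\otimes b\mapsto(\beta_iv)\otimes b$ on $U\otimes_{\mathbb Q}K$. It must be distinguished from multiplication by the scalar $\beta_i\in K$, because the tensor product is taken over $\mathbb Q$. It satisfies
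$$\kappa_\sigma m_i=\sigma(\beta_i)\,\kappa_\sigma .$$
It suffices to prove that the mapping
$$\bigoplus_iE_i\to\Big(\sum_i\Lambda_i\Big)\otimes_{\mathbb Q}K,\qquad(\xi_i)\mapsto\sum_im_i\xi_i$$
is injective. Suppose that $\sum m_i\xi_i=0$. Applying $\kappa_\sigma$ and using its injectivity on $E$, we obtain
$$\sum_i\sigma(\beta_i)\,\xi_i=0\quad\text{for every }\sigma. \tag{3.5}$$

The vectors $(\sigma(\beta_1),\dots,\sigma(\beta_k))$ span $\mathbb C^k$. To see this, note that their annihilator is stable under all automorphisms of $\mathbb C$. Its reduced echelon basis is therefore fixed by all of them, and so has rational entries. Taking σ to be the identity and using the independence of the $\beta_i$, we find that the annihilator is zero.

Hence (3.5) implies $\xi_1=\dots=\xi_k=0$, which proves the lemma. ∎

The automorphisms σ are what allow the $\beta_i$ to be algebraic numbers. No transcendence assumption is made on them.

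**Theorem 1.** Let $\beta_1,\dots,\beta_k$ be real numbers linearly independent over $\mathbb Q$, and let Λ be a finite-dimensional $\mathbb Q$-subspace of $W$. For
$$\mathbf a\in H_0=\{(a^1,\dots,a^k)\in\Lambda^k: a^1+\dots+a^k=0\},$$
put
$$w_{\mathbf a}(\tau_1,\dots,\tau_k)=\exp\sum_i a^i(\tau_i)/\beta_i. \tag{3.6}$$
When $\mathbf a$ runs through a $\mathbb Q$-basis of $H_0$, the functions $w_{\mathbf a}$ are algebraically independent over $\mathbb C$. Consequently, all the $w_{\mathbf a}$, $\mathbf a\in H_0$, are linearly independent.

*Proof.* Take $V_i=\beta_i^{-1}\Lambda$ in Lemma 2. Let $H$ be the complexification of the image of $H_0$ under $(a^i)\mapsto(a^i/\beta_i)$. For subspaces $V_i'=\beta_i^{-1}\Lambda_i$, Lemma 3 gives
$$\dim_{\mathbb C}\big(H\cap(V'\otimes\mathbb C)\big)=\sum_i\dim\Lambda_i-\dim\sum_i\Lambda_i\le\sum_i\big(\dim V_i'-c(V_i')\big)=\sum_i\operatorname{td}(V_i').$$
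Thus (3.3) holds, and the forms $dw_{\mathbf a}/w_{\mathbf a}$ belonging to a basis are linearly independent over $K$. This proves the first assertion.

Finitely many members of $H_0$ have integer coordinates in a suitable basis. The corresponding functions are then distinct Laurent monomials in algebraically independent elements, which proves the second assertion. ∎

## 4. Lower Bounds for α-Ranks

### 4.1. The product inequality

The inequality of Loomis and Whitney [11] states the following. If $A$ is a nonempty finite subset of a product of $k$ sets, and $A_i$ is its image when the $i$-th coordinate is omitted, then $\prod_i|A_i|\ge|A|^{k-1}$. Theorem 1 provides such a product structure on the atoms of any smooth family.

**Theorem 2.** Let $P$ be a continuously differentiable family with $N$ atoms in the sense of (2.2). If $\alpha_1,\dots,\alpha_k$, $k\ge2$, are independent, then
$$r_{\alpha_1}r_{\alpha_2}\cdots r_{\alpha_k}\ge N^{k-1}. \tag{4.1}$$

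*Proof.* It suffices to prove the bound with any finite $N'\le N$, $N'\ge 2$, in place of $N$. Let $A=\{a_1,\dots,a_{N'}\}$ be given by Lemma 1. Let Γ be the additive group generated by $A$, and let Λ be its $\mathbb Q$-span. We use the field $K$ of the proof of Theorem 1.

The group $\Gamma_0=H_0\cap\Gamma^k$ is free abelian. By Theorem 1, the functions (3.6) belonging to a basis of $\Gamma_0$ generate a rational function field over $\mathbb C$. Assigning to a nonzero polynomial its lexicographically least exponent defines a valuation ν on this field. It vanishes on $\mathbb C^*$, and
$$\nu(w_{\mathbf a})\neq0\quad\text{for }0\ne\mathbf a\in\Gamma_0. \tag{4.2}$$
By Chevalley's theorem [8, Section 3.1], a valuation extends to any larger field, with a possibly larger value group. We extend ν to $K$.

Define homomorphisms on Γ by
$$\nu_i(a)=\nu\big(e^{a(\tau_i)/\beta_i}\big),$$
and let $\Lambda_i$ be the $\mathbb Q$-span of the kernel of $\nu_i$. Elements with distinct valuations are linearly independent over $\mathbb C$. Hence (2.3) gives
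$$r_{\alpha_i}\ge|\nu_i(A)|\ge|A\bmod\Lambda_i|. \tag{4.3}$$

The sum $\Lambda_1+\dots+\Lambda_k$ is direct. Otherwise, clearing denominators would give a nonzero $\mathbf a\in\Gamma_0$ with $\nu_i(a^i)=0$ for all $i$. Then $\nu(w_{\mathbf a})=\sum\nu_i(a^i)=0$, contrary to (4.2).

Enlarge $\Lambda_1$, if necessary, so that $\Lambda=\Lambda_1\oplus\dots\oplus\Lambda_k$. This preserves (4.3). Reduction modulo $\Lambda_i$ is now the omission of the $i$-th coordinate, and the Loomis–Whitney inequality completes the proof. ∎

**Corollary of Theorem 2.** Let $N$ be finite and $\varepsilon>0$. The numbers $2/(1-\alpha)$, taken over all $\alpha\neq1$ for which $r_\alpha\le N^{1-\varepsilon}$, span a space of dimension at most $1/\varepsilon$ over $\mathbb Q$.

### 4.2. Two representations

**Theorem 3.** Let $\alpha_1,\alpha_2$ be independent, and let $P$ be continuously differentiable. Then
$$(r_{\alpha_1}-1)(r_{\alpha_2}-1)\ge N-1. \tag{4.4}$$
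Moreover, if $N=|X|<\infty$, the products of members of $L_{\alpha_1}$ and $L_{\alpha_2}$ span all the functions on $X$.

*Proof.* Take $a_1,\dots,a_{N'}$ from Lemma 1, and put $f_j=e^{a_j/\beta_1}$ and $g_j=e^{a_j/\beta_2}$. Apply Theorem 1 to the numbers $\beta_1,-\beta_2$ and the pairs $(a_j,-a_j)$. It shows that the functions $f_j(\tau_1)g_j(\tau_2)$ are linearly independent.

Equivalently, the vectors $(f_j(\tau_1)g_j(\tau_2))_j$ span $\mathbb R^{N'}$ as $\tau_1,\tau_2$ vary near zero. After multiplication of the coordinates by fixed positive constants, these vectors are products of restrictions of members of $L_{\alpha_1}$ and $L_{\alpha_2}$. With $N'=|X|$, this proves the second assertion.

Let $\mathcal F$ and $\mathcal G$ be the spans of the $f_j$ and of the $g_j$. Their dimensions $R$ and $S$ satisfy $R\le r_{\alpha_1}$ and $S\le r_{\alpha_2}$. Define a linear mapping on $\mathcal F\otimes\mathcal G$ by
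$$B(f\otimes g)=\beta_1f'g-\beta_2fg'.$$
Its kernel contains the $N'$ independent tensors $f_j\otimes g_j$.

Let $I$ and $J$ be the sets of orders of vanishing at zero of the nonzero members of $\mathcal F$ and $\mathcal G$. Then $|I|=R$ and $|J|=S$. Suppose that $f$ and $g$ have orders $i$ and $j$, not both zero. Since $\beta_1i-\beta_2j\ne0$, the function $B(f\otimes g)$ has order exactly $i+j-1$. The set $I+J$ has at least $R+S-1$ elements, so the rank of $B$ is at least $R+S-2$. Hence
$$N'\le RS-(R+S-2)=(R-1)(S-1)+1,$$
which proves (4.4). ∎

**Example 1.** Let $X=\{0,\dots,N-1\}$, and let $p(x,\theta)$ be proportional to $(1+\theta x)^{\beta_1}$, $\theta>0$. This is an $\alpha_1$-geodesic with $N$ atoms. We have $r_{\alpha_1}=2$ and $r_{\alpha_2}\le N$, so equality holds in (4.4) for every $N\geq2$.

## 5. Families Having Small α-Ranks

### 5.1. Sharpness of the product inequality

Let $A$ be a finite set of at least two real linear combinations of the functions $\log(\theta+j)$, $j=1,2,\dots$, on $\theta>0$. We take $A$ itself as the sample space and put
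$$p(a,\theta)=\exp\{a(\theta)-\psi(\theta)\},\qquad a\in A, \tag{5.1}$$
where ψ is the normalizing function.

Different systems of coefficients give different rational functions $a'(\theta)$. We restrict θ to an interval on which their values are pairwise distinct. Then (5.1) is a regular, injectively parametrized analytic curve with $N=|A|$. By the equality of row rank and column rank,
$$r_\alpha=\dim\operatorname{span}\{e^{a/\beta}:a\in A\},\qquad\alpha\ne1. \tag{5.2}$$

**Example 2.** Let $\alpha_1,\dots,\alpha_k$ be independent, let $n_1,\dots,n_k\ge2$, and put
$$A=\Big\{\sum_i\beta_i\log(\theta+j_i):1\le j_i\le n_i\Big\}.$$
The independence of the $\beta_i$ shows that $N=n_1\cdots n_k$. The function $e^{a/\beta_i}$ is the product of $\theta+j_i$ and a function determined by the other indices. Hence
$$r_{\alpha_i}\le 2N/n_i,\qquad r_{\alpha_1}\cdots r_{\alpha_k}\le2^kN^{k-1}.$$
Thus (4.1) cannot be improved by more than the factor $2^k$, for any independent $\alpha_1,\dots,\alpha_k$.

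### 5.2. The attainable exponents

When the $\beta_i$ satisfy rational relations, one and the same saving can serve several representations. The next theorem shows that Theorem 2 accounts for all the restrictions on the exponents.

**Theorem 4.** Let $\alpha_1,\dots,\alpha_k$ be any distinct real numbers, and let $0\le\delta_i\le1$. The following conditions are equivalent.

1) There is a sequence of continuously differentiable families, with finite $N\to\infty$, such that
$$r_{\alpha_i}\le N^{1-\delta_i+o(1)},\qquad i=1,\dots,k. \tag{5.3}$$

2) There is such a sequence consisting of analytic curves on finite sample spaces with $N=|X|$.

3) $\sum_{i\in I}\delta_i\le1$ for every set $I$ such that the $\alpha_i$, $i\in I$, are independent.

*Proof.* Condition 2) implies 1). Condition 1) implies 3), because for $|I|\ge2$ Theorem 2 gives $\sum_{i\in I}(1-\delta_i)\ge|I|-1$.

Assume 3). We set aside the value $\alpha=1$, if it occurs, and treat it at the end. Number the remaining values as $\alpha_1,\dots,\alpha_k$ so that
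$$\delta_1\ge\dots\ge\delta_k\ge\delta_{k+1}=0.$$
We may assume that $k\geq1$ and $\delta_1>0$. Otherwise we adjoin a value of α if necessary and put $\delta_1=1$, which preserves 3).

Let $G_s$ be the additive subgroup of $\mathbb R$ generated by $\beta_1,\dots,\beta_s$. Let $q_s$ be its rank, with $q_0=0$. As in the greedy algorithm for matroids [7], consider the set $I=\{s:q_s>q_{s-1}\}$. The corresponding values of α are independent. Summation by parts and 3) give
$$\Delta:=\sum_s(\delta_s-\delta_{s+1})q_s=\sum_{s\in I}\delta_s,\qquad 0<\Delta\le1. \tag{5.4}$$

Fix a basis of each $G_s$. For a large integer $m$, let $Q_s\subset G_s$ be the box of elements whose coordinates lie in $\{0,\dots,m-1\}$. Choose disjoint sets $J_s$ of positive integers with
$$|J_s|=n_s=\lfloor(\delta_s-\delta_{s+1})m\rfloor .$$
Their total size is at most $m$. We use the curve (5.1) with
$$A=\Big\{\sum_s\sum_{j\in J_s}g_j\log(\theta+j):\ g_j\in Q_s\text{ for }j\in J_s\Big\}.$$
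By (5.4),
$$\log N=\sum_sn_sq_s\log m=(\Delta+o(1))\,m\log m. \tag{5.5}$$

Fix $i$. For $s\ge i$, the number $\beta_i$ is a fixed nonzero element of $G_s$. Divide $Q_s$ into classes modulo $\mathbb Z\beta_i$. Each class has a first element $g$, in the sense that all its members have the form $g+z\beta_i$ with $0\le z<m$. This element satisfies $g-\beta_i\notin Q_s$, so it lies within a bounded distance of a face of the box. Hence there are at most $Cm^{q_s-1}$ classes, where $C$ does not depend on $m$.

Group the members of $A$ according to the classes of their coefficients in the blocks $s\ge i$ and the exact values of their coefficients in the blocks $s<i$. There are at most $N(C/m)^{n_i+\dots+n_k}$ groups. Within one group, the functions $e^{a/\beta_i}$ are a fixed function multiplied by polynomials $\prod_j(\theta+j)^{z_j}$ of degree less than $m^2$. Therefore (5.2) gives
$$r_{\alpha_i}\le m^2N(C/m)^{n_i+\dots+n_k}.$$
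Since $n_i+\dots+n_k=\delta_im+O(1)$, it follows from (5.5) that
$$r_{\alpha_i}\le N^{1-\delta_i/\Delta+o(1)}\le N^{1-\delta_i+o(1)}.$$

Finally, $\ell(a,\theta)$ is an affine function of the at most $m$ coefficients $g_j$ of $a$. Hence $r_1\le m+1=N^{o(1)}$, and (5.3) holds for the value $\alpha=1$ as well. ∎

**Corollary of Theorem 4.** Suppose that the numbers $2/(1-\alpha_i)$, $\alpha_i\ne1$, span a space of dimension $q\ge1$ over $\mathbb Q$. Then every continuously differentiable family with finite $N$ satisfies
$$\max_ir_{\alpha_i}\ge N^{1-1/q},$$
and the exponent cannot be increased.

*Proof.* The bound is trivial for $q=1$. For $q\ge2$, apply Theorem 2 to $q$ independent values. For sharpness, take all $\delta_i=1/q$ in Theorem 4. ∎

For instance, the exponent is $0$ for any finite set of rational values of α. It is $1/2$ for $\alpha=\pm\sqrt2$, and it remains $1/2$ when finitely many further elements of $\mathbb Q(\sqrt2)$ are added. It is $2/3$ for $\alpha=\pm\sqrt2,\pm\sqrt3$.

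### 5.3. Duality

**Theorem 5.** 1) Let α be irrational. Every continuously differentiable family satisfies
$$(r_\alpha-1)(r_{-\alpha}-1)\ge N-1,$$
and equality occurs for every finite $N\geq2$. When $N=|X|<\infty$, the functions
$$p(x,\theta)^{(1-\alpha)/2}\,p(x,\theta')^{(1+\alpha)/2}, \tag{5.6}$$
whose integrals determine the α-divergence, span all the functions on $X$.

2) Let α be rational. There are analytic curves with $N=|X|\to\infty$ for which $r_\alpha$, $r_{-\alpha}$ and the dimension of the span of (5.6) are all $N^{o(1)}$.

*Proof.* For $\alpha\ne\pm1$, the ratio of the two exponents β is $(1+\alpha)/(1-\alpha)$. It is irrational exactly when α is. Hence 1) follows from Theorem 3 and Example 1.

For rational α, an independent subset of $\{\alpha,-\alpha\}$ has at most one element, so Theorem 4 applies with all $\delta_i=1$. The span of (5.6) has dimension at most $r_\alpha r_{-\alpha}$ when $\alpha\ne\pm1$, and it equals $L_{-1}$ when $\alpha=\pm1$. This proves 2). ∎

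## 6. Remarks on Function Spaces and on Smoothness

The lower bounds (4.1) and (4.4) do not require $X$ to be finite. If the score of $P$ takes infinitely many values and α is irrational, then $P$ cannot lie in both a finite-dimensional α-family and a finite-dimensional −α-family. This limiting case is a qualitative statement of the kind considered in [15].

For rational α with $|\alpha|<1$, the situation is the opposite. Write $(1-\alpha)/2=a/m$ and $(1+\alpha)/2=b/m$ with positive integers $a,b,m$. The densities proportional to $(1+\theta x)^m$ on $0\le x\le1$, $\theta>0$, have $N=\infty$, although $r_\alpha\le a+1$ and $r_{-\alpha}\le b+1$.

It is essential that the distributions vary continuously. A set of two distributions has α-rank at most 2 for every α, however many values their likelihood ratio takes. Hence (4.1) is not an inequality for the entrywise powers of arbitrary matrices.

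For the same reason, the atoms of a family which is not analytic have been counted at one parameter point in (2.2). Let $X=\{0,1\}^{m+1}$, and let $p(x,\theta)$, $\theta>0$, be proportional to
$$1+\theta x_0+\sum_{i=1}^mb_i(\theta)x_i,$$
where the $b_i\ge0$ are nonzero smooth functions with disjoint compact supports. The minimal sufficient statistic has $2^{m+1}$ values. However, each single density depends only on $x_0$ and at most one other coordinate. Thus every $L_\alpha$ lies in the span of the functions $1,x_0,x_i,x_0x_i$, and $r_\alpha\le2m+2$ for all α. The number of values of the minimal sufficient statistic therefore cannot replace $N$ for $C^\infty$ families, although it can for analytic families on finite sample spaces.

## 7. Conclusion

We have determined, up to factors $N^{o(1)}$, how small the α-families containing a smooth model with $N$ atoms can be for finitely many values of α at once. The only obstruction is the product inequality for values whose exponents $2/(1-\alpha)$ are linearly independent over $\mathbb Q$. For irrational α, it limits any extension of the duality theorem to complete flatness: of an α-family and a −α-family containing the model, one has dimension at least $\sqrt{N-1}$. We have not determined the best asymptotic constant in the product inequality, which lies between $1$ and $2^k$.
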